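\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The price of incompatible sub-likelihoods: nearly sharp minimax bounds for Gaussian scores with arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every component of a composite likelihood is correctly specified, the accuracy attainable by combining the components is given by the optimal Godambe information. We ask what replaces it when an unknown subset of them is incompatible with the rest. We work in the Gaussian score experiment, with known but arbitrary sensitivity and covariance matrices and with non-random drifts. For every cone of drifts, convex or not, we characterize the minimax error for a linear function of the parameter up to a squared logarithm of the dimension. The excess over the Godambe bound is the largest standard deviation of the bias of the efficient estimator, over priors under which the residual scores satisfy a Poincar\'e inequality. If the number of incompatible components is also allowed to change by a logarithmic factor, the standard deviation can be replaced by a mean. Earlier general bounds leave a gap that is polynomial in that number. The main tool is a decomposition theorem: every finitely supported prior on $\R^d$ is a mixture of such priors, and the mixture component can be approximately sampled from $O(\log^3 d)$ noisy observations. The estimator is not computationally efficient. We obtain explicit rates in two examples. In one of them the minimax rate is polynomially separated both from the oracle rate and from the rate for overwritten data.
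\end{abstract}

\section{Introduction}

A composite likelihood replaces an intractable joint density by a weighted product of $m$ low-dimensional densities $f_j(y_j|\theta)$ \citep{Lindsay88,Varin11}. The data sub-sets overlap, so the partial scores are dependent, often strongly. If all sub-models are correct, the best linear combination of the scores is classical. Its variance is determined by their sensitivity matrix $A$ and their covariance matrix $V$.

\citet{FZ15} pointed out that some sub-models may be \emph{incompatible}: each of these fits its own data, but at a parameter value that has drifted from the one shared by the others. They proposed tilting the weights within a Kullback--Leibler neighbourhood of the uniform weights, and gave a first-order bound on the resulting bias. They ended by asking how the mean squared error depends on the regularization of the weights as $m$ grows. Behind this lies a more basic question. If up to $s$ of $m$ dependent sub-likelihoods are incompatible, how accurately can $\theta$ be estimated by any method?

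This paper answers the question, up to logarithmic factors, in the Gaussian score experiment with $A$ and $V$ known. A drift $\delta$ has two effects. It gives the efficient estimator a bias $b(\delta)$, and it shifts the mean of the $d$ standardized residual scores by a vector $x(\delta)$. We call a prior on $\delta$ \emph{cohesive} if the resulting marginal law of the residuals satisfies a Poincar\'e inequality with constant $2$. Theorem \ref{thm:spread} shows that the excess minimax error is the largest standard deviation of $b(\delta)$ under a cohesive prior, up to a factor of order $\log^2 d$. It holds for all $A$, $V$ and $s$, and indeed for any cone of drifts. Theorem \ref{thm:mean} replaces the standard deviation by the mean bias, subject to $|Ex(\delta)|\le1$, at the additional cost of a logarithmic factor in $s$.

Neither formula involves an estimator, a posterior distribution or a distance between mixtures. Upper bounds on the minimax error follow by inserting test functions into the Poincar\'e inequality. Lower bounds follow by exhibiting one cohesive prior with the right first moment, for example a product prior. The usual matching of higher moments \citep{LNS99} is done once and for all in the proof.

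For convex parameter sets, the minimax error for a linear functional is determined by a pair of points \citep{Donoho94}. \citet{AK21} use this theory to choose weights for misspecified moment conditions. Sparse drifts do not form a convex set. For a union of $N$ convex sets, the methods of \citet{CL04} and \citet{JN20} come within a factor of order $(\log N)^{1/2}$ of the two-point bound. Here that factor is $\{s\log(em/s)\}^{1/2}$, so even the polynomial rate is left undetermined. Sharp results are available for independent or equicorrelated scores \citep{CJ10,CDRV21,KG25a,KG25b,WCG26}, where they are finer than ours. For the related problem of testing a single Gaussian mean against a general set of alternatives, see \citet{APV26}. In our problem both hypotheses are composite.

Our main tool is Theorem \ref{thm:decomp}, which decomposes a prior into cohesive components that can be learned from the data. Decompositions of measures on product spaces into concentrated components were introduced by \citet{Austin18}; there the component is selected using the unobserved point itself. In the decompositions of \citet{Eldan20} and \citet{EAM22} it is selected by a noisy observation, and the conclusion concerns covariance matrices. We need both observability and a spectral gap. The proof uses the information bottleneck \citep{TPB99} and its relation to maximal correlation \citep{AGKN13}, the control of overfitting by mutual information \citep{RZ16}, and shifted divergences \citep{FMTT18,AC23}. The lower bound in Theorem \ref{thm:mean} uses the iterated Stein kernels of \citet{CFP19} and \citet{Fathi21}.

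Section \ref{sec:method} sets out the model, the two indices and the algorithm behind the upper bounds. Section \ref{sec:prop} states the main results, and Section \ref{sec:ex} evaluates them in two examples. Section \ref{sec:concl} discusses limitations. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Incompatible sub-models in the score experiment}

We observe
\begin{equation}\label{model}
Y=A\theta+\delta+e,\qquad e\sim N_M(0,V),\qquad \theta\in\R^p,\quad \delta\in\Delta .
\end{equation}
The matrix $A$ has rank $p<M$, the matrix $V$ is positive definite, and both are known. The target is $c^T\theta$ for a given vector $c$. The set $\Delta\subseteq\R^M$ is a \emph{cone}, by which we mean a non-empty set closed under multiplication by real numbers. We write $\Delta^{(L)}$ for the set of sums of $L$ elements of $\Delta$.

In the main case the coordinates form $m$ blocks, one for each sub-likelihood, and $\Delta=\Delta_s$ consists of the vectors with at most $s$ non-zero blocks. Then $\Delta_s^{(L)}=\Delta_{Ls}$. For example, block $j$ may be the estimate from the $j$th sub-model, whose own parameter is $\theta+\delta_j$. Model (\ref{model}) is exact for the means of jointly normal data with known covariance. It is also the standard local limit for smooth estimating equations \citep{AK21}. All our results concern (\ref{model}) itself.

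The minimax error is
$$
R(\Delta)=\inf_{T}\ \sup_{\theta\in\R^p,\ \delta\in\Delta}\big[E\{T(Y)-c^T\theta\}^2\big]^{1/2}.
$$
In the absence of drift, the efficient weights and the Godambe variance are
$$
w=V^{-1}A(A^TV^{-1}A)^{-1}c,\qquad \sigma_G^2=w^TVw .
$$
Let $d=M-p$, and fix a $d\times M$ matrix $Q$ with $QA=0$ and $QVQ^T=I$. Put
$$
b(\delta)=w^T\delta,\qquad x(\delta)=Q\delta .
$$
The efficient estimator $w^TY$ has bias $b(\delta)$. It is independent of the residual vector $QY$, which is distributed as $x(\delta)+G$. Throughout, $G$ is a standard normal vector independent of the other variables in the expression, and $C$ is an absolute constant whose value may change. Let $R_0(\Delta)$ be the minimax root mean squared error for estimating $b(\delta)$ from $x(\delta)+G$. Invariance gives
\begin{equation}\label{split}
R(\Delta)^2=\sigma_G^2+R_0(\Delta)^2 ,
\end{equation}
as recalled in the Appendix. Thus $R_0$ is the price of incompatibility.

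\subsection{Cohesive priors}

A finitely supported law of $X\in\R^d$ is \emph{cohesive} if
\begin{equation}\label{poincare}
\Var f(X+G)\le 2\,E|\nabla f(X+G)|^2
\end{equation}
for all locally Lipschitz $f$ with $Ef(X+G)^2<\infty$. A point mass satisfies (\ref{poincare}) with constant $1$. Informally, a cohesive law is one that no diagnostic based on the residuals can split into well-separated cases. Its support may nevertheless have very large diameter.

Let $\mathcal P(\Delta)$ be the set of finitely supported priors on $\Delta$ under which $X=x(\delta)$ is cohesive. Define
\begin{align}
\Lambda(\Delta)&=\sup\big\{\{\Var_\pi b(\delta)\}^{1/2}:\ \pi\in\mathcal P(\Delta)\big\},\label{Lambda}\\
B(\Delta)&=\sup\big\{E_\pi b(\delta):\ \pi\in\mathcal P(\Delta),\ |E_\pi x(\delta)|\le 1\big\}.\label{B}
\end{align}
The constraint in (\ref{B}) says that the average drift imitates a change of $\theta$, to within one standard error. When $\Delta=\Delta_s$ we write $R(s)$, $R_0(s)$ and $B(s)$.

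\subsection{An iterative discrimination algorithm}\label{sec:alg}

Let $X$ have a finitely supported law $\rho$. A \emph{label} is a random variable $\omega$ with finitely many values, jointly distributed with $X$. We write $\rho_\omega$ for the law of $X$ given $\omega$, and $I(\cdot\,;\cdot)$ for mutual information. For $v>0$ and $\eta\ge0$, put
\begin{equation}\label{Phi}
J_{v,\eta}(\omega)=I(\omega;X+\sqrt v\,G)-\eta\,I(\omega;X),\qquad
\Phi_{v,\eta}(\rho)=\max_\omega J_{v,\eta}(\omega).
\end{equation}
The maximum is attained, by Lemma \ref{lem:bottleneck}. A label has a large value of $J_{v,\eta}$ when much of what it says about $X$ is visible through the noise.

Fix an integer $r\ge1$. For $0\le i\le r$, let $J_i$ and $\Phi_i$ be given by (\ref{Phi}) with
$$
v_i=\frac12+\frac{i}{2r},\qquad \eta_i=\frac{i}{4r}.
$$
Suppose that we observe $X+(18r^3)^{-1/2}G$. By sufficiency of the mean, auxiliary randomization turns this into $9r^3$ conditionally independent $N(X,I/2)$ copies. We build a \emph{record} as follows.
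\begin{enumerate}
\item[(1)] Start the record with a draw from the posterior of $X$ given the first copy.
\item[(2)] For $i=0,\dots,r-1$, let $\rho_i$ be the law of $X$ given the current record. If $\Phi_{i+1}(\rho_i)\le\Phi_i(\rho_i)/2$, do nothing. Otherwise, find a label $\omega$ attaining $\Phi_{i+1}(\rho_i)$. Take $8r^2$ unused copies, and add noise to raise their variance to $v_i$. Draw from the posterior of $\omega$ given these copies, and append the draw to the record.
\item[(3)] Output a draw $\hat X$ from the law of $X$ given the final record.
\end{enumerate}
Each copy is discarded after use, and only the labels are conditioned upon. This keeps the amount of noise that enters the record small.

\section{Properties}\label{sec:prop}

\subsection{Minimax error}

\begin{theorem}\label{thm:spread}
In model (\ref{model}), for all $A$, $V$, $c$ and every cone $\Delta$,
$$
\tfrac14\,\Lambda(\Delta)\le R_0(\Delta)\le C\log^2(2d)\,\Lambda(\Delta).
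$$
\end{theorem}

Infinite values are allowed. There is no condition on the dependence between the scores, on $p$, on the size of the drifts or on the number of incompatible sub-models. If (\ref{Lambda}) is restricted to priors on two points whose residual means are within a bounded distance, it becomes a multiple of the two-point modulus of the convex theory. The theorem identifies a class of priors that is large enough without convexity.

\subsection{Bias under incompatible models}

\begin{theorem}\label{thm:mean}
In model (\ref{model}), for all $A$, $V$, $c$, every cone $\Delta$ and every even $L\ge2$,
\begin{equation}\label{meanbounds}
R_0(\Delta)\le C\log^2(2d)\,B(\Delta^{(2)}),\qquad
B(\Delta)\le132\,L^{5/2}d^{1/(2L)}\,R_0(\Delta^{(L)}).
\end{equation}
In particular, with $L=2\lceil\log(2d)\rceil$,
$$
\frac{B(\lfloor s/L\rfloor)}{C\log^{5/2}(2d)}\le R_0(s)\le C\log^2(2d)\,B(2s).
$$
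\end{theorem}

Thus the error of the best nonlinear procedure can be read from the average bias of one linear procedure, the efficient composite estimator. Up to the stated factors, the bias that cannot be removed is the bias produced by cohesive patterns of incompatibility that imitate a parameter shift on average.

\subsection{Behaviour of the algorithm}

Both upper bounds rest on the following result, which does not refer to model (\ref{model}).

\begin{theorem}\label{thm:decomp}
Let $X$ have any finitely supported law $\rho$ on $\R^d$, and let $r\ge1$ be an integer. Let $\hat X$ be computed from $X+(18r^3)^{-1/2}G$ as in Section \ref{sec:alg}. Then $\rho$ is a finite mixture $\sum_ap_a\pi_a$ of cohesive laws such that the law of $(X,\hat X)$ is within total variation distance $(2d\,2^{-r})^{1/2}$ of
$$
\sum_a p_a\,\pi_a\otimes\pi_a .
$$
\end{theorem}

With $O(\log^3d)$ observations of unit variance, one can therefore produce what is approximately a second draw from the cohesive component that generated $X$. The bound does not depend on the size or the diameter of the support of $\rho$.

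\section{Examples}\label{sec:ex}

In both examples $\theta$ is scalar and each sub-likelihood supplies one estimate of it. Hence $M=m$, $A=\one$ and $c=1$. We write $\|v\|_V=(v^TVv)^{1/2}$.

\subsection{Example 1: Scores with an idiosyncratic component}

Let $\sigma_j^2=V_{jj}$ and define
$$
\Gamma(s)=\max_{|S|\le s}\ \min\Big\{\|v\|_V+s\max_j\sigma_j|v_j|:\ \one^Tv=1,\ v_j=0\text{ for }j\in S\Big\}.
$$

\begin{proposition}\label{prop:one}
Let $1\le s<m/2$. For every $V$ we have $R(s)\le C\log^3(m)\,\Gamma(2s)$. If also $V\succeq\kappa\diag(V)$ for some $\kappa>0$, then
$$
\Gamma(s)\le C\kappa^{-1/2}\log^{5/2}(m)\,R(10\lceil\log m\rceil s).
$$
\end{proposition}

The condition allows any number of strong common factors, as long as each score keeps a fraction $\kappa$ of its variance as independent noise. It holds with $\kappa=1$ for the heterogeneous normal location example of \citet{FZ15}, with known variances. For this class the proposition shows which regularization of the weights governs the error: a penalty on the largest standardized weight, with coefficient $s$.

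\subsection{Example 2: Clustered sub-likelihoods}

Let $a$ be a large integer. There are $K=a^8$ clusters. Cluster $i$ contains $a^6$ noisy and $a^5$ precise components,
$$
Y_{ij}=\theta+\delta_{ij}+a^{-1}u_i+e_{ij},\qquad
Y'_{ij}=\theta+\delta'_{ij}+a^{-1}u_i+a^{-4}e'_{ij},
$$
where all $u_i$, $e_{ij}$ and $e'_{ij}$ are independent standard normal variables. Thus $m=a^{14}+a^{13}$. Let $s=a^{11}$.

\begin{proposition}\label{prop:two}
For all sufficiently large $a$, the following hold.
\begin{enumerate}
\item[(i)] After deletion of any $2s$ components, the Godambe standard deviation is at most $2a^{-5}$.
\item[(ii)] $C^{-1}a^{-4}\log^{-7/2}m\le R(s)\le Ca^{-4}\log^3m$.
\item[(iii)] Suppose that, for every $\theta$, an estimator has error at most $t$ with probability at least $3/4$, even when $s$ coordinates of drift-free data are overwritten after inspection. Then $t\ge a^{-3}/16$.
\end{enumerate}
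\end{proposition}

The minimax rate $m^{-4/14}$ thus lies strictly between the oracle bound $m^{-5/14}$ and the lower bound $m^{-3/14}$ for the replacement model of robust statistics; see \citet{Liu21} for that model with dependent coordinates. The upper bound in (ii) applies (\ref{poincare}) to a nonlinear function, the within-cluster dispersion. So incompatibility and overwritten data are different problems, even at the level of polynomial rates.

\section{Conclusion and final remarks}\label{sec:concl}

For Gaussian scores with known covariance, the Godambe variance together with the index (\ref{Lambda}) determines the minimax error under incompatibility, up to a squared logarithm. This holds for every dependence structure. The index (\ref{B}) is easier to evaluate, and describes the same error up to logarithmic factors in the error and in $s$.

We have not shown that the logarithmic factors are necessary. They matter when a fixed fraction of the sub-models is incompatible, because the rate can then itself be logarithmic. The estimator requires a least favourable prior and the solution of (\ref{Phi}), so it serves as a benchmark and is not a practical procedure. Finally, we have not treated estimation of $V$, or the accuracy of the normal approximation when $m$ grows with the sample size.

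\appendix
\section*{Appendix}

\subsection*{Preliminaries}

Model (\ref{model}) is invariant under $Y\mapsto Y+Ah$, $\theta\mapsto\theta+h$. By the Hunt--Stein theorem for translations \citep{Kiefer57}, the minimax risk under squared error equals the minimax risk among equivariant estimators. These have the form $w^TY-T(QY)$, and their risk is $\sigma_G^2+E\{T(QY)-b(\delta)\}^2$. This gives (\ref{split}).

Since $\Delta$ is a cone, the minimax error for $b(\delta)$ based on $x(\delta)+\sigma G$ is $\sigma R_0(\Delta)$. It is also the supremum of the minimax errors over finite subsets of $\Delta$. Indeed, the estimators with risk at most $t$ at a given $\delta$ form a convex subset of $L^2\{N(0,\sigma^2I)\}$. This subset is closed by Fatou's lemma, and bounded when $\delta=0$. The claim follows by weak compactness.

Say that $U$ has Poincar\'e matrix $\Sigma$ if $\Var f(U)\le E\{\nabla f(U)^T\Sigma\nabla f(U)\}$ for all admissible $f$. We use the following standard facts \citep[Chapter 4]{BGL14}.
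\begin{itemize}
\item[(F1)] $N(\mu,\Sigma)$ has Poincar\'e matrix $\Sigma$. Poincar\'e matrices transform like covariance matrices under affine maps, independent sums and independent products.
\item[(F2)] Multiplying a density by a function with values in $[1/2,3/2]$ multiplies the Poincar\'e matrix by at most $3$.
\item[(F3)] If $X$ lies in a ball of radius $2^{-1/2}$, then $X+G$ has Poincar\'e matrix $2I$. This is the Brascamp--Lieb inequality, since the negative log-density has Hessian $I-\Cov(X|X+G)\succeq I/2$.
\item[(F4)] If $X$ is cohesive, then $\Cov X\preceq I$. Moreover $\|f(X+G)-Ef(X+G)\|_q\le Cq$ for all $1$-Lipschitz $f$ and $q\ge1$, where $\|\cdot\|_q$ is the $L^q$ norm.
\end{itemize}
We also use the inequality of \citet{Talagrand96}: any law $\mu$ can be coupled with $N(x,vI)$ so that the mean squared distance is at most $2v\KL\{\mu\,\|\,N(x,vI)\}$. Finally, if $T$ is bounded and $F(y)=ET(y+\tau G)$, then the Hermite expansion gives
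\begin{equation}\label{hermite}
\sum_{j\ge1}\frac{\tau^{2j}}{j!}\,|\nabla^jF(y)|^2=\Var T(y+\tau G),
\end{equation}
where $|\cdot|$ is the Euclidean norm of the entries of a tensor.

\begin{lemma}\label{lem:bottleneck}
The maximum in (\ref{Phi}) is attained and is non-negative. For every label $\omega$,
\begin{equation}\label{chain}
\Phi_{v,\eta}(\rho)\ge J_{v,\eta}(\omega)+E\,\Phi_{v,\eta}(\rho_\omega).
\end{equation}
If $\Phi_{1,1/2}(\rho)=0$, then $\rho$ is cohesive.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:bottleneck}.}
Let $\Psi(\rho)$ be $\eta$ times the entropy of $X$, minus the differential entropy of $X+\sqrt vG$. Then $J_{v,\eta}(\omega)=E\Psi(\rho_\omega)-\Psi(\rho)$, and every finite mixture representation of $\rho$ arises from a label. The function $\Psi$ is continuous on the simplex of laws on the support of $\rho$. The convex hull of its graph is therefore compact, so the maximum is attained. A constant label gives the value $0$. Refining each value of $\omega$ by a label that is optimal for $\rho_\omega$ gives (\ref{chain}).

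Suppose that $\Phi_{1,1/2}(\rho)=0$, and put $U=X+G$. For $g$ with $Eg(X)=0$ and small $t$, define a binary label by $\Pr(\omega=\pm1|X)=\{1\pm tg(X)\}/2$. Then
$$
I(\omega;X)=\tfrac12t^2Eg^2+O(t^4),\qquad I(\omega;U)=\tfrac12t^2E\{E(g|U)^2\}+O(t^4).
$$
Hence $\|E(g|U)\|_2^2\le\|g\|_2^2/2$. Let $f(U)$ be centred and square integrable, and take $g=E(f|X)$. Then
$$
\|g\|_2^2=E\{f\,E(g|U)\}\le2^{-1/2}\|f\|_2\|g\|_2,
$$
so $\|g\|_2^2\le\frac12\Var f$. By the Gaussian Poincar\'e inequality,
$$
\Var f=E\Var(f|X)+\|g\|_2^2\le E|\nabla f|^2+\tfrac12\Var f ,
$$
which is (\ref{poincare}). \hfill$\square$

\medskip
The next lemma is the key step. A label that depends on the unobserved $X$ can be replaced by one computed from data. The loss is proportional to the information in the label and does not involve the dimension.

\begin{lemma}\label{lem:simulate}
Let $\omega$ be a label. Given $(X,\omega)$, let $U_1,\dots,U_n$ be independent $N(X,vI)$ vectors. Let $\tilde\omega$ be drawn from the posterior of $\omega$ given $\mathbf U=(U_1,\dots,U_n)$, using independent randomness. Then $I(\tilde\omega;X)\le I(\omega;X)$ and, for every $\epsilon>0$,
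$$
I(\omega;X+\sqrt{v+\epsilon}\,G)\le I(\tilde\omega;X+\sqrt v\,G)+\frac{v}{n\epsilon}\,I(\omega;X).
$$
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:simulate}.}
Put $\iota=I(\omega;X)$. The pairs $(\tilde\omega,\mathbf U)$ and $(\omega,\mathbf U)$ have the same law, and $\tilde\omega$ is independent of $X$ given $\mathbf U$. Therefore
$$
I(\tilde\omega;X)+I(\tilde\omega;\mathbf U|X)=I(\tilde\omega;\mathbf U)=I(\omega;\mathbf U)\le\iota .
$$
This proves the first claim. The $U_l$ are independent given $X$, so $\sum_lI(\tilde\omega;U_l|X)\le I(\tilde\omega;\mathbf U|X)$. By symmetry, $I(\tilde\omega;U_1|X)\le\iota/n$.

Apply Talagrand's inequality conditionally on $(X,\tilde\omega)$. It gives a vector $U'$ whose law given $(X,\tilde\omega)$ is $N(X,vI)$, with
\begin{equation}\label{close}
E|U_1-U'|^2\le2v\iota/n .
\end{equation}
Let $\nu$ be the common law of $U_1$ and $U'$, and let $\nu_\epsilon=\nu*N(0,\epsilon I)$. Fix a value $a$ of $\tilde\omega$. Compare the law of $(U',U_1+\sqrt\epsilon G)$ given $\tilde\omega=a$ with the law of $(U,U+\sqrt\epsilon G)$, where $U\sim\nu$. By the chain rule and convexity, their Kullback--Leibler divergence is at most
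$$
\KL\{\mathrm{law}(U'|\tilde\omega=a)\,\|\,\nu\}+\frac{1}{2\epsilon}E\big(|U_1-U'|^2\,\big|\,\tilde\omega=a\big).
$$
By marginalization, the same expression bounds $\KL\{\mathrm{law}(U_1+\sqrt\epsilon G|\tilde\omega=a)\,\|\,\nu_\epsilon\}$. Averaging over $a$ and using (\ref{close}) gives
$$
I(\tilde\omega;U_1+\sqrt\epsilon G)\le I(\tilde\omega;U')+v\iota/(n\epsilon).
$$
The left side equals $I(\omega;X+\sqrt{v+\epsilon}\,G)$, because $(\tilde\omega,U_1)$ and $(\omega,U_1)$ have the same law. The first term on the right equals $I(\tilde\omega;X+\sqrt vG)$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:decomp}}

The algorithm uses at most $1+8r^3\le9r^3$ copies, and the record takes finitely many values. Let $\rho_r$ be the law of $X$ given the final record. We show by induction that
\begin{equation}\label{halving}
E\,\Phi_i(\rho_i)\le d\,2^{-i},\qquad 0\le i\le r .
\end{equation}
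Let $\tilde X$ be the draw in step (1). Then $E|X-\tilde X|^2$ is twice the minimum mean squared error from one copy, so it is at most $d$. Since $v_0=1/2$ and $\eta_0=0$,
$$
E\,\Phi_0(\rho_0)\le I(X;X+2^{-1/2}G\,|\,\tilde X)\le E|X-\tilde X|^2\le d .
$$

Now condition on the record at stage $i$. Given $X$, the unused copies are still independent $N(X,I/2)$ vectors. Let $\omega$ attain $\Phi_{i+1}(\rho_i)$, and let $\tilde\omega$ be the draw described in step (2). Apply Lemma \ref{lem:simulate} with $v=v_i$, $\epsilon=1/(2r)$ and $n=8r^2$. Since $v/(n\epsilon)\le1/(4r)=\eta_{i+1}-\eta_i$, it gives
$$
J_i(\tilde\omega)\ge J_{i+1}(\omega)=\Phi_{i+1}(\rho_i).
$$
Also $\Phi_i\ge\Phi_{i+1}$, because $J_{v,\eta}$ is non-increasing in $v$ and in $\eta$. Hence (\ref{chain}) yields
$$
\Phi_i(\rho_i)\ge\Phi_{i+1}(\rho_i)+E\,\Phi_{i+1}\{(\rho_i)_{\tilde\omega}\}.
$$
One of the two terms on the right is at most $\Phi_i(\rho_i)/2$. Step (2) leaves the record unchanged if the first one is, and appends $\tilde\omega$ otherwise. This proves (\ref{halving}).

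Let $\ell$ be the final record, and recall that $\Phi_r=\Phi_{1,1/4}$. For each value of $\ell$, let $\omega^*$ attain $\Phi_{1,1/2}(\rho_r)$. By (\ref{chain}), every conditional law of $X$ given $(\ell,\omega^*)$ has $\Phi_{1,1/2}=0$, and so is cohesive. These laws are the $\pi_a$. Conditionally on $\ell$,
$$
0\le J_{1,1/2}(\omega^*)\le\Phi_r(\rho_r)-\tfrac14I(\omega^*;X).
$$
Thus $I(\omega^*;X|\ell)\le4d\,2^{-r}$.

Let $X'$ be an independent copy of $X$ given $(\ell,\omega^*)$. Then $(X,X')$ has law $\sum_ap_a\pi_a\otimes\pi_a$, while $\hat X$ is an independent copy of $X$ given $\ell$. The divergence of the law of $(\ell,X,X')$ from that of $(\ell,X,\hat X)$ is
$$
I(X;X'|\ell)\le I(X;\omega^*|\ell)\le4d\,2^{-r}.
$$
Pinsker's inequality completes the proof. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:spread}}

\textit{Lower bound.} Let $\pi\in\mathcal P(\Delta)$. Let $T$ have root mean squared error at most $t$ on $\Delta$ when the noise is $\sqrt2G$. Truncating $T$ to an interval containing the values of $b$ on the support of $\pi$, we may take it to be bounded. Put $F(y)=ET(y+G)$. By (\ref{poincare}) and (\ref{hermite}),
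$$
\Var F(X+G)\le2E|\nabla F(X+G)|^2\le2t^2 .
$$
Moreover $|E\{F(X+G)|\delta\}-b(\delta)|\le t$. So the standard deviation of $b$ is at most $(1+\sqrt2)t$. Letting $t$ decrease to $\sqrt2R_0$ gives $\Lambda\le(2+\sqrt2)R_0\le4R_0$.

\medskip\noindent
\textit{Upper bound.} Let $D$ be the supremum of $E|b(\delta)-b(\delta')|$, where $\delta$ and $\delta'$ are independent draws from a prior in $\mathcal P(\Delta)$. Since $D\le\sqrt2\Lambda$, it suffices to prove
\begin{equation}\label{gini}
R_0(\Delta)\le C\log^2(2d)\,D .
\end{equation}
Assume that $D<\infty$. By (F3), the uniform prior on $\{\delta,\delta'\}\subseteq\Delta$ belongs to $\mathcal P(\Delta)$ whenever $|x(\delta)-x(\delta')|\le\sqrt2$. Since $\Delta$ is a cone, it follows that
$$
|b(\delta)-b(\delta')|\le\sqrt2D\,|x(\delta)-x(\delta')|\qquad\text{for all }\delta,\delta'\in\Delta .
$$
So $b(\delta)=\beta\{x(\delta)\}$ on $\Delta$ for a $\sqrt2D$-Lipschitz function $\beta$, which we extend to $\R^d$ with the same constant.

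Fix a finite set $\Delta'\subseteq\Delta$. Put $r=\lceil\log_2d\rceil+7$ and $N=18r^3$. For any prior on $\Delta'$, Theorem \ref{thm:decomp} and Markov's inequality give
$$
\Pr\{|\beta(\hat X)-\beta(X)|>8D\}\le\tfrac18+\tfrac18 .
$$
By the minimax theorem for finite parameter and action spaces, some randomized estimator based on $x(\delta)+N^{-1/2}G$ has error above $8D$ with probability at most $1/4$, at every $\delta\in\Delta'$. Let $T_1$ be the median of $k=\lceil8\log(4d)\rceil$ independent versions of it. By Hoeffding's inequality, the event $\mathcal E=\{|T_1-b|>8D\}$ has probability at most $e^{-k/8}\le1/(4d)$.

Take one further observation $x(\delta)+G$. Let $T$ be the projection of $T_1$ onto the interval with centre $\beta\{x(\delta)+G\}$ and half-length $\sqrt{2d}\,D$. Then
$$
|T-b|\le8D+\sqrt2D\,(|G|-\sqrt d)_++\sqrt2D\,(\sqrt d+|G|)\,1_{\mathcal E}.
$$
We have $E(|G|-\sqrt d)_+^2\le\Var|G|\le1$, and $\mathcal E$ is independent of $G$. Hence $\|T-b\|_2\le11D$.

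All the observations used can be generated from a single one with variance $(kN+1)^{-1}$. Averaging over the auxiliary randomness does not increase the risk. Since $\Delta'$ is arbitrary, $R_0\le11(kN+1)^{1/2}D$, which gives (\ref{gini}). \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:mean}}

\textit{First inequality.} By (\ref{gini}), it suffices to show that $D\le8B(\Delta^{(2)})$. Let $\pi\in\mathcal P(\Delta)$, and put $\varphi(\delta)=E_{\delta'\sim\pi}\sign\{b(\delta)-b(\delta')\}$. Then
$$
|\varphi|\le1,\qquad E\varphi=0,\qquad E(\varphi b)=\tfrac12E|b(\delta)-b(\delta')| .
$$
Draw $\delta_+$ and $\delta_-$ independently from the laws $(1\pm\varphi/2)\pi$, and put $\delta^*=(\delta_+-\delta_-)/4\in\Delta^{(2)}$. By (F2), $x(\delta_\pm)+G$ has Poincar\'e matrix $6I$. By (F1), $x(\delta^*)+G$ has Poincar\'e matrix $(12/16+14/16)I\preceq2I$. By (F4), $|Ex(\delta^*)|=|E(\varphi X)|/4\le1$. Finally, $Eb(\delta^*)=E|b(\delta)-b(\delta')|/8$, as required.

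\medskip\noindent
\textit{Second inequality.} We form a linear combination of $L$ independent drifts. The coefficients are moved so that their sum changes while their next $L-1$ power sums stay fixed.

\medskip\noindent
\textit{Step 1: the coefficients.} Index them by $l=\pm1,\dots,\pm L/2$. Starting from $\lambda_l(0)=l/L$, solve
$$
\dot\lambda_l(u)=\prod_{k\ne l}\frac{\lambda_k(u)}{\lambda_k(u)-\lambda_l(u)} .
$$
The right side is the $l$th Lagrange basis polynomial evaluated at zero. Hence
\begin{equation}\label{lagrange}
\sum_l\dot\lambda_l=1,\qquad\sum_l\dot\lambda_l\lambda_l^j=0\quad(1\le j\le L-1).
\end{equation}
At $u=0$ we have $|\dot\lambda_l|=\{(L/2)!\}^2/\{(L/2-l)!\,(L/2+l)!\}\le1$. While every coefficient stays within $1/(8L^2)$ of its initial value, each factor of the product grows in absolute value by a ratio of at most
$$
\frac{1+1/(8L)}{1-1/(4L)}\le1+\frac1{2L},
$$
so that $|\dot\lambda_l|<2$. The solution therefore exists up to time $u_*=1/(16L^2)$, with $|\dot\lambda_l|\le2$, $|\lambda_l|\le1$ and $\sum_l\lambda_l(u)=u$.

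\medskip\noindent
\textit{Step 2: an expansion.} Let $\pi\in\mathcal P(\Delta)$ satisfy $|EX|\le1$, and put $U=X+G$. We construct square-integrable tensor-valued functions $H_j(U)$, with means $\kappa_j$, starting from $H_1=E(X|U)$. Let $h$ be a smooth tensor-valued function that is bounded together with each of its derivatives. By (\ref{poincare}),
$$
|E\langle H_j-\kappa_j,h(U)\rangle|\le\sqrt2\,\|H_j-\kappa_j\|_2\,\|\nabla h(U)\|_2 .
$$
The Riesz representation theorem gives $H_{j+1}$, not depending on $h$, such that $E\langle H_j-\kappa_j,h\rangle=E\langle H_{j+1},\nabla h\rangle$ and $\|H_{j+1}\|_2\le\sqrt2\|H_j-\kappa_j\|_2$. By (F4), $\|H_1-\kappa_1\|_2^2\le d$. For vector-valued $h$ we obtain
\begin{equation}\label{stein}
E\langle X,h(U)\rangle=\sum_{j=1}^L\langle\kappa_j,E\nabla^{j-1}h(U)\rangle+E\langle H_{L+1},\nabla^Lh(U)\rangle,
\end{equation}
where $\kappa_1=EX$ and $\|H_{L+1}\|_2\le2^{L/2}\sqrt d$.

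\medskip\noindent
\textit{Step 3: conclusion.} Let the $\delta_l$ be independent draws from $\pi$. Put $X_l=x(\delta_l)$ and $U_l=X_l+G_l$, with independent standard normal $G_l$. Let $\sigma=4\sqrt L\,d^{1/(2L)}$, and let $T$ have root mean squared error at most $t$ on $\Delta^{(L)}$ when the noise is $\sigma G$. We use $T$ only at the drifts $\sum_l\lambda_l(u)\delta_l$. These form a bounded set, so we may take $T$ to be bounded. Define
$$
\psi(u)=E\,T\Big\{\sum_l\lambda_l(u)X_l+\sigma G\Big\}.
$$
The risk bound gives
\begin{equation}\label{psi}
|\psi(u)-u\,E_\pi b|\le t,\qquad0\le u\le u_* .
\end{equation}

Fix $u$. Put $\tau^2=\sigma^2-\sum_l\lambda_l^2\ge15Ld^{1/L}$, $F(y)=ET(y+\tau G)$ and $W=\sum_l\lambda_lU_l$. Differentiating $\psi$, and splitting $\sigma G$ into $\sum_l\lambda_lG_l$ and an independent remainder, gives
$$
\psi'(u)=\sum_l\dot\lambda_l\,E\langle X_l,\nabla F(W)\rangle .
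$$
Apply (\ref{stein}) to the $l$th term, conditionally on the other $U_k$. The contribution of order $j$ is $\dot\lambda_l\lambda_l^{j-1}\langle\kappa_j,E\nabla^jF(W)\rangle$. By (\ref{lagrange}), the orders $2,\dots,L$ cancel on summing over $l$. Thus
$$
\psi'(u)=\langle EX,E\nabla F(W)\rangle+\sum_l\dot\lambda_l\lambda_l^L\,E\langle H_{L+1}(U_l),\nabla^{L+1}F(W)\rangle .
$$
The conditional variance of $T(W+\tau G)$, given all $\delta_l$ and $G_l$, has mean at most $t^2$. So (\ref{hermite}) gives $\|\nabla^jF(W)\|_2\le(j!)^{1/2}\tau^{-j}t$ for $j\ge1$. Since $2^L(L+1)!\le(3L)^L$,
$$
|\psi'(u)|\le\frac t\tau\Big\{1+2L\,\frac{(3L)^{L/2}\sqrt d}{\tau^L}\Big\}\le\frac t\tau\big(1+2L\,5^{-L/2}\big)\le t .
$$
Together with (\ref{psi}), this yields $|E_\pi b|\le2t/u_*+t\le33L^2t$. Letting $t$ decrease to $\sigma R_0(\Delta^{(L)})$ proves the second inequality in (\ref{meanbounds}). The last display of the theorem follows because $d^{1/(2L)}$ is bounded for the stated $L$. \hfill$\square$

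\subsection*{Proof of Proposition \ref{prop:one}}

Call $v$ a \emph{contrast} if $\one^Tv=0$. Then $v=Q^Tv'$ with $|v'|=\|v\|_V$. For any prior admissible in (\ref{B}), fact (F4) and Jensen's inequality give
\begin{equation}\label{contrast}
|Ev^T\delta|\le\|v\|_V,\qquad\|v^T\delta\|_q\le Cq\|v\|_V\quad(q\ge1).
\end{equation}
Taking $q$ of order $\log m$ shows that the maximum of $|v^T\delta|/\|v\|_V$ over at most $4m^2$ fixed contrasts has $L^2$ norm at most $C\log m$. Note also that if $\one^Tv=1$, then $v-w$ is a contrast and $\|v-w\|_V^2=\|v\|_V^2-\sigma_G^2$.

\medskip\noindent
\textit{Upper bound.} We show that $B(s)\le C\log(m)\Gamma(s)$ for $1\le s<m$. Write $\Gamma=\Gamma(s)$ and take a prior admissible for $B(s)$. Put $H=\max_j|\delta_j-b|/\sigma_j$, so that $EH\le C\log m$. Let $S=\{j:\sigma_j<2\Gamma\}$.

If $|S|>s$, then $\delta_j=0$ for some $j\in S$, and $|b|\le2\Gamma H$. Otherwise, let $v$ attain the minimum in the definition of $\Gamma$ for this $S$. Then $\sigma_j|v_j|\le\Gamma/s$ and $|v_j|\le1/(2s)$ for all $j$. We have
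$$
v^T(\delta-b\one)=-b\sum_{j:\,\delta_j=0}v_j+\sum_{j:\,\delta_j\ne0}v_j(\delta_j-b).
$$
The first sum is at least $1/2$, and the second is at most $\Gamma H$ in absolute value. Hence $|b|\le2|(v-w)^T\delta|+2\Gamma H$. In both cases (\ref{contrast}) gives $Eb\le C\Gamma\log m$. Apply this with $2s$ in place of $s$, and use Theorem \ref{thm:mean}, (\ref{split}) and $\sigma_G\le\Gamma(2s)$.

\medskip\noindent
\textit{Lower bound.} Let $S$ attain the maximum in $\Gamma=\Gamma(s)$. On the subspace of vectors vanishing on $S$, the functional $v\mapsto\Gamma\one^Tv$ is dominated by $\|v\|_V+s\max_j\sigma_j|v_j|$. By the Hahn--Banach theorem,
$$
\Gamma\one=g+y+z,\qquad g^TV^{-1}g\le1,\qquad\sum_j|y_j|/\sigma_j\le s,
$$
with $z$ supported on $S$. Move the at most $s$ coordinates with $|y_j|>\sigma_j$ from $y$ to $z$. Then $p_j=|y_j|/\sigma_j\le1$. Divide the indices greedily into at most $2s+1$ groups, each with $\sum p_j\le1$.

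Independently in each group, select at most one index, choosing $j$ with probability $p_j$. Let $\zeta_j=\sigma_j\sign(y_j)$ for selected indices and $\zeta_j=0$ otherwise. Put $\delta=\frac12\sqrt\kappa\,(z+\zeta)\in\Delta_{5s}$.

By (F3) in each group and (F1), the sum of $\delta$ and an independent $N\{0,\kappa\diag(V)\}$ vector has Poincar\'e matrix $2\kappa\diag(V)$. Hence $\delta+e$ has Poincar\'e matrix $V+\kappa\diag(V)\preceq2V$, so the prior is in $\mathcal P(\Delta_{5s})$. Its mean is $\frac12\sqrt\kappa(\Gamma\one-g)$, and $\kappa\le1$. Therefore $|Ex(\delta)|\le1$ and $Eb\ge\frac12\sqrt\kappa(\Gamma-\sigma_G)$. Thus $\Gamma\le\sigma_G+2\kappa^{-1/2}B(5s)$. Theorem \ref{thm:mean} with $L=2\lceil\log m\rceil$ completes the proof. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:two}}

\textit{(i)} After the deletion, at least $K-2s/a^5\ge K/2$ clusters retain a precise component. The average of one such component from each has variance at most $4a^{-10}$.

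\medskip\noindent
\textit{(ii), upper bound.} Take a prior admissible for $B(2s)$. In cluster $i$, let $k_i$ be the number of incompatible components. Let $y_i$ and $z_i$ be the average drifts of its noisy and of its precise components, and put $W_i=\sum_j(\delta_{ij}-y_i)^2$. By (\ref{contrast}), there is a variable $H$ with $\|H\|_2\le C\log m$ such that, for all indices,
$$
|\delta'_{ij}-z_i|\le a^{-4}H,\quad|y_i-z_i|\le a^{-3}H,\quad|z_i-z_{i'}|\le a^{-1}H,\quad|\delta_{ij}-y_i|\le H .
$$
We bound $z_i$ in three cases.
\begin{itemize}
\item If $k_i<a^5$, some precise component is compatible, so $|z_i|\le a^{-4}H$. Such a cluster exists, since $2s<a^5K$. It follows that $|z_i|\le2a^{-1}H$ in every cluster.
\item If $k_i\ge a^6/2$, the last bound gives $|z_i|\le4a^{-7}k_iH$.
\item If $a^5\le k_i<a^6/2$, the Cauchy--Schwarz inequality gives $W_i\ge a^{12}y_i^2/k_i-a^6y_i^2\ge a^{12}y_i^2/(2k_i)$. Hence $|y_i|\le a^{-7}k_i(2W_i/a^3)^{1/2}$. Also $|y_i-z_i|\le a^{-8}k_iH$.
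\end{itemize}
In all cases,
\begin{equation}\label{zi}
|z_i|\le a^{-4}H+Ca^{-7}k_i\{H+(W_i/a^3)^{1/2}\}.
\end{equation}

Next, $W_i\le4k_iH^2$. Indeed, if some noisy component is compatible, then $|\delta_{ij}|\le2H$ for all $j$. If none is, then $k_i\ge a^6$ and $W_i\le a^6H^2$. Since $\sum_ik_i\le2a^3K$, there is a non-random set $\mathcal I$ of at least $K/2$ clusters with $EW_i\le Ca^3\log^2m$.

For $i\in\mathcal I$, let $f_i$ be the Euclidean norm of the noisy observations in cluster $i$, after subtracting their mean. It is a $1$-Lipschitz function of $QY$. It satisfies $E(f_i^2|\delta)=W_i+a^6-1$, so $Ef_i\le Ca^3$. By Jensen's inequality and (F4),
$$
\|W_i-EW_i\|_q\le\|f_i^2-Ef_i^2\|_q\le C(qa^3+q^2).
$$
With $q=\log m$ this gives $E\max_{i\in\mathcal I}W_i\le Ca^3\log^2m$.

Let $\bar z$ be the average of $z_i$ over $\mathcal I$. Averaging (\ref{zi}) yields $E|\bar z|\le Ca^{-4}\log m$. Now $\bar z=v^T\delta$, where $\one^Tv=1$ and $\|v\|_V\le2a^{-5}$. So (\ref{contrast}) gives $|E\bar z-Eb|\le2a^{-5}$. Hence $B(2s)\le Ca^{-4}\log m$. The bound on $R(s)$ follows from Theorem \ref{thm:mean}, (\ref{split}) and part (i).

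\medskip\noindent
\textit{(ii), lower bound.} Put $L=2\lceil\log m\rceil$ and $g=\lfloor a^5/(2L)\rfloor$. Divide the clusters into $g$ groups of size at most $n=\lceil K/g\rceil$. Independently in each group, select at most one cluster, each with probability $1/n$. Give every component of a selected cluster the drift $1/(2a)$.

At most $2a^6g\le s/L$ components drift. The covariance matrix of a cluster dominates $a^{-2}\one\one^T$, so the drift in each group has Mahalanobis norm at most $1/2$. By (F3) and (F1), the prior is cohesive. Its mean is $\one/(2an)$, so $Ex(\delta)=0$ and $Eb=1/(2an)\ge a^{-4}/(CL)$. Now apply the second inequality in (\ref{meanbounds}).

\medskip\noindent
\textit{(iii)} We couple drift-free data under $\theta=0$ and under $\theta=h=a^{-3}/8$. Couple the cluster means $\theta+a^{-1}u_i$ by the maximal reflection coupling. They differ with probability at most $ah$. Their difference $h_i$ is non-negative and has mean $h$.

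If $h_i=0$, use the same errors in both data sets. Otherwise, couple each noisy component maximally, so that it differs with conditional probability at most $h_i$. The expected number of differing coordinates is at most
$$
K(a^5\cdot ah+a^6h)=s/4 .
$$
With probability at least $3/4$, the first data set can therefore be turned into the second by overwriting $s$ coordinates. This event and the two events on which the estimator has error at most $t$ occur together with positive probability. Hence $2t\ge h$. \hfill$\square$

\end{document}
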